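# A STRONGLY CONVERGENT AVERAGING METHOD FOR CONTINUOUS QUASI-NONEXPANSIVE MAPPINGS IN REFLEXIVE STRICTLY CONVEX BANACH SPACES AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a self-adaptive iteration in which each iterate is the midpoint of two earlier points. In every reflexive strictly convex Banach space, it converges strongly to a common fixed point of any finite family of continuous quasi-nonexpansive mappings that has one. No smoothness, Opial condition or demiclosedness is assumed. For two or more mappings this class of spaces is exact: in every other Banach space there is a problem on which all methods confined to the span of the residuals fail, even weakly. For one nonexpansive mapping with a fixed point, the iteration converges strongly in every space with the fixed point property. We also give a low-memory version for uniformly convex spaces, and applications to Polyak's gradient method for consistent split convex feasibility problems.

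**Keywords.** Split feasibility problem; Quasi-nonexpansive mapping; Mann iteration; Strong convergence; Polyak step size.

**2020 Mathematics Subject Classification.** 47H09, 47J26, 46B20, 90C25.

## 1. Introduction

In 1994, Censor and Elfving [6] formulated the *Split Convex Feasibility Problem* (SCFP). Its data are nonempty closed convex sets $C\subset X$ and $Q\subset Y$ and a bounded linear operator $A:X\to Y$. The task is to

$$\text{find a point of }\ \Omega:=\{x\in C\mid Ax\in Q\}. \tag{1.1}$$

For Hilbert spaces and $\Omega\ne\emptyset$, Gibali, Ha, Thuong, Trang and Vinh [11] combined Polyak's step size with Tikhonov regularization. With

$$f(x):=\tfrac12\|x-P_Cx\|^2+\tfrac12\|Ax-P_QAx\|^2, \tag{1.2}$$

their iteration reads

$$x^{k+1}=(1-\beta_k)x^k-\rho_k\frac{f(x^k)}{\|\nabla f(x^k)\|^2}\nabla f(x^k). \tag{1.3}$$

They assumed that $\beta_k\in(0,1)$, $\beta_k\to0$, $\sum_k\beta_k=\infty$ and $\inf_k\rho_k(4-\rho_k/(1-\beta_k))>0$. They proved strong convergence to the minimum-norm solution, with no knowledge of $\|A\|$.

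Our starting point is that (1.3) is an averaging scheme. Put $Tx=x$ on $\Omega$ and

$$Tx:=x-\frac{4f(x)}{\|\nabla f(x)\|^2}\nabla f(x),\qquad x\notin\Omega. \tag{1.4}$$

For $z\in\Omega$ we have $\langle\nabla f(x),x-z\rangle\ge2f(x)$, and hence $\|Tx-z\|\le\|x-z\|$. Thus $T$ is quasi-nonexpansive, and it is continuous. The iteration (1.3) becomes

$$x^{k+1}=\beta_k\cdot0+\Big(1-\beta_k-\frac{\rho_k}4\Big)x^k+\frac{\rho_k}4Tx^k,$$

and the condition on $\rho_k$ makes all three weights positive. For $x^0=0$ this is a mean value method in the sense of Mann [19], of the type introduced by Halpern [13]. Both convergence proofs in [11] use the inner product. They also use demiclosedness, that is, the fact that weak limits of approximate solutions are solutions.

Restrictions of this kind are present even in the theory of nonexpansive mappings. Strong convergence theorems for Halpern's iteration and its implicit form in Banach spaces rely on smoothness of the norm; see Reich [23] and Shioji and Takahashi [25]. The adaptive weights of He, Xu, Dong and Mei [14] are designed for Hilbert spaces. The Krasnosel'skii–Mann iteration converges weakly in uniformly convex spaces with a Fréchet differentiable norm [22]. It need not converge strongly even in Hilbert space [10], and neither need Cesàro means [4].

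Hybrid projection methods [2, 26] use the fact that $\{z\mid\|Tx-z\|\le\|x-z\|\}$ is a half-space, which fails for general norms. The method of Matsushita and Takahashi [20] works in uniformly convex smooth spaces, but it projects onto convex hulls of entire sets of approximate fixed points. We know of no earlier method that uses finitely many evaluations per step and converges strongly for nonexpansive mappings in all uniformly convex spaces. This leads us to ask:

*In which Banach spaces can averaging alone produce strong convergence, and can a single rule succeed whenever some rule does?*

We answer both questions with one algorithm, for finite continuous quasi-nonexpansive families with a common fixed point.

1. Let the Banach space be arbitrary. Suppose that, from each starting point, some averaging sequence has a solution as a weak cluster point. Then our algorithm converges strongly from each starting point (Theorem 3.1).
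2. This happens for all families of $m\ge2$ mappings exactly when the space is reflexive and strictly convex (Theorem 3.2). By a classical result, these are the spaces in which each nonempty closed convex set has a unique minimum-norm element. We also find the exact class for $m=1$.
3. For one nonexpansive mapping with a fixed point, the algorithm converges strongly in every space with the fixed point property (Corollary 3.1).
4. In uniformly convex spaces, a simpler rule works with little memory and any order of the mappings, and it has explicit bounds (Theorem 3.3).

The general algorithm stores all its points. We claim no rate for it, and we do not claim that its limit has minimum norm.

Some ingredients are classical. Condition 3.2 below is a form of Bruck's conditional fixed point property [5], and the nearest point argument used to verify it is standard. Trying candidates until one is never refuted is Gold's identification by enumeration [12]. Resetting finer levels after a change at a coarser one is the pattern of finite injury arguments in computability theory.

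Section 2 collects definitions and known facts. Section 3 contains the algorithms and their analysis. In Section 4 we return to the SCFP, and we close with an example on which every deterministic method fails.

## 2. Preliminaries

Let $X$ be a real Banach space and let $K\subset X$ be nonempty, closed and convex. We consider mappings $T_1,\dots,T_m:K\to K$ and write $F$ for their set of common fixed points. A set $D\subset K$ is *invariant* if $T_i(D)\subset D$ for all $i$. The family is *quasi-nonexpansive* if $F\ne\emptyset$ and

$$\|T_ix-z\|\le\|x-z\|\qquad(x\in K,\ z\in F,\ 1\le i\le m). \tag{2.1}$$

We call $\{x^k\}\subset K$ a *Mann sequence* if, for every $k$,

$$x^{k+1}\in\operatorname{conv}\big(\{x^0\}\cup\{T_ix^n\mid n\le k,\ i\le m\}\big).$$

Replacing the convex hull by the affine hull defines a *span sequence*. Equivalently, $x^{k+1}-x^0$ is a linear combination of the residuals $T_ix^n-x^n$ with $n\le k$. Span sequences include inertial and extrapolated schemes. In both definitions the coefficients may depend on the mappings in any way.

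The space $X$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point.

**Lemma 2.1.** (James [15]) *If $X$ is not reflexive, then some $\varphi\in X^*$ with $\|\varphi\|=1$ does not attain its norm on the closed unit ball.*

**Lemma 2.2.** *Let $E\subset X$ be nonempty, closed and convex.*

1. (Schauder; Klee [17]) *Every continuous self-mapping of $E$ has a fixed point if and only if $E$ is compact.*
2. (Dugundji [8]) *There is a continuous retraction of $X$ onto $E$.*

The next facts are needed only in Section 4. A norm is *locally uniformly convex* if $\|u_n\|\to\|u\|$ and $\|u_n+u\|\to2\|u\|$ imply $u_n\to u$.

**Lemma 2.3.** (Troyanski, Asplund; see [7]) *Every reflexive space $X$ has an equivalent norm for which $X$ and $X^*$ are locally uniformly convex. For such a norm:*

1. *the derivative $J$ of $\frac12\|\cdot\|^2$ is a homeomorphism of $X$ onto $X^*$, with $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, and $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $X^*$;*
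2. *the metric projection $P_C$ onto a nonempty closed convex set is single-valued and continuous, and $\langle J(x-P_Cx),z-P_Cx\rangle\le0$ for all $z\in C$.*

## 3. The algorithm and its analysis

Our analysis uses two conditions.

**Condition 3.1.** The mappings $T_i$ are continuous. For every $z\in F$ and $\varepsilon>0$, the point $z$ has a convex invariant neighborhood in $K$ of diameter at most $\varepsilon$.

**Condition 3.2.** Every nonempty closed convex invariant subset of $K$ meets $F$.

A continuous quasi-nonexpansive family satisfies Condition 3.1, because balls centered in $F$, intersected with $K$, are invariant. This remains true if (2.1) holds only in an equivalent norm, which the algorithm need not know.

The algorithm keeps nested windows of its recent history. When a window becomes too wide, it is restarted from a midpoint taken in the enclosing window.

**Algorithm 3.1.** (Self-adaptive averaging)

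**Initialization:** Fix numbers $r_1>r_2>\dots>0$ with $r_j\to0$. Fix a sequence $\{(p_n,q_n)\}_{n\ge1}$ in which every pair of positive integers occurs infinitely often. Take $x^0\in K$, and set $k=0$ and $t_j=0$ for all $j\ge0$.

**Iterative Step:** Compute $T_1x^k,\dots,T_mx^k$, and stop if all of them equal $x^k$. Otherwise, for $j\ge0$, consider the ordered list

$$W_j=\big(x^{t_j},T_1x^{t_j},\dots,T_mx^{t_j},\ \dots,\ x^k,T_1x^k,\dots,T_mx^k\big).$$

Define the *depth* of the step by

$$d_k=\min\{j\ge1\mid\operatorname{diam}W_j>r_j\}. \tag{3.1}$$

Let $n$ be the number of indices $l\le k$ with $d_l=d_k$. Let $u$ and $v$ be the entries of $W_{d_k-1}$ in positions $p_n$ and $q_n$, where a position beyond the end means the last entry. Set

$$x^{k+1}=\tfrac12(u+v),\qquad t_j\leftarrow k+1\ \text{ for all }j\ge d_k. \tag{3.2}$$

Increase $k$ by one and repeat.

If the algorithm stops, then $x^k\in F$, and we continue the sequence as a constant one. We first check that the other steps can be carried out.

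**Lemma 3.1.** *At the start of step $k$ we have $0=t_0\le t_1\le\dots\le k$, and $t_j=k$ for all large $j$. If $x^k\notin F$, then $d_k$ exists. The iterates form a Mann sequence.*

*Proof.* The first assertion holds for $k=0$ and is preserved by (3.2). For large $j$ it gives $W_j=(x^k,T_1x^k,\dots,T_mx^k)$. This list has positive diameter when $x^k\notin F$, so $d_k$ exists because $r_j\to0$. The last assertion follows from (3.2) by induction. □

The next lemma shows that a window restarted in a small invariant set stays narrow.

**Lemma 3.2.** *Let $U\subset K$ be convex and invariant, with $\operatorname{diam}U\le r_j$. Suppose that $d_k=j$ and $x^{k+1}\in U$. Then the next step of depth at most $j$, if there is one, has depth less than $j$.*

*Proof.* Let $l>k$ be that step. During steps $k+1,\dots,l$ we have $t_j=k+1$. We show by induction that $W_j\subset U$ at each of them.

At step $k+1$ this follows from invariance. Suppose it holds at a step $s$ with $k<s<l$. Then $d_s-1\ge j$, so $W_{d_s-1}$ is a sublist of $W_j$ by Lemma 3.1. Convexity gives $x^{s+1}\in U$, and invariance gives $T_ix^{s+1}\in U$.

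Thus $\operatorname{diam}W_j\le r_j$ at step $l$, and so $d_l\ne j$. □

On the other hand, endless restarts of one window fill out an invariant set.

**Lemma 3.3.** *Let the $T_i$ be continuous. Suppose that depth $j$ occurs infinitely often and smaller depths occur finitely often. Then there is a nonempty closed convex invariant set $D\subset K$ each of whose points is a strong cluster point of the subsequence $\{x^{k+1}\mid d_k=j\}$.*

*Proof.* The index $t_{j-1}$ changes only at steps of depth less than $j$, so it is eventually constant. From then on, the lists $W_{j-1}$ are growing initial segments of one infinite list $(w_1,w_2,\dots)$. Let $P$ be the set of its entries.

Fix positive integers $p,q$. There are infinitely many $n$ with $(p_n,q_n)=(p,q)$. For all large such $n$, the list $W_{j-1}$ at the $n$-th step of depth $j$ contains positions $p$ and $q$. Hence

$$x^{k+1}=\tfrac12(w_p+w_q)\quad\text{for infinitely many }k\text{ with }d_k=j. \tag{3.3}$$

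These iterates and their images under the $T_i$ are appended to the list. Therefore $P$ is closed under midpoints. Taking $p=q$ shows also that $T_i(P)\subset P$.

The closure $D$ of $P$ is thus convex, and it is invariant by continuity. By (3.3) with $p=q$, every point of $P$ occurs infinitely often in the subsequence. So every point of $D$ is a cluster point of it. □

We can now prove the main convergence theorem. It makes no assumption on the Banach space.

**Theorem 3.1.** *Assume Condition 3.1. The following are equivalent.*

- (a) *Condition 3.2 holds.*
- (b) *For every $x^0\in K$, Algorithm 3.1 converges strongly to a point of $F$.*
- (c) *For every $x^0\in K$, some Mann sequence starting at $x^0$ has a weak cluster point in $F$.*

*Proof.* (a)⇒(b). We may assume that the algorithm does not stop. We claim that each depth occurs only finitely often.

Otherwise, let $j$ be the least depth that occurs infinitely often, and take $D$ from Lemma 3.3. Condition 3.2 gives a point $z\in D\cap F$. Condition 3.1 gives a convex invariant neighborhood $U$ of $z$ in $K$ with $\operatorname{diam}U\le r_j$.

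By Lemma 3.3, there are infinitely many $k$ with $d_k=j$ and $x^{k+1}\in U$. Choose one that comes after all steps of depth less than $j$. By Lemma 3.2, no later step has depth $j$. This contradiction proves the claim.

Now fix $j\ge1$. After finitely many steps, all depths exceed $j$. From then on $t_j$ has a constant value $t$, and (3.1) gives

$$\operatorname{diam}\{x^k,T_1x^k,\dots,T_mx^k\mid k\ge t\}\le r_j.$$

Since $r_j\to0$, the sequence $\{x^k\}$ is Cauchy and $T_ix^k-x^k\to0$ for every $i$. By continuity, the limit belongs to $F$.

(b)⇒(c). This follows from Lemma 3.1.

(c)⇒(a). Let $D$ be nonempty, closed, convex and invariant, and take $x^0\in D$. Every Mann sequence starting at $x^0$ stays in $D$. Since $D$ is weakly closed, it contains the cluster point given by (c). □

Next we determine the spaces in which these conditions hold for all continuous quasi-nonexpansive families.

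**Theorem 3.2.** *Let $X$ be a Banach space and let $m\ge2$. The following are equivalent.*

- (a) *$X$ is reflexive and strictly convex.*
- (b) *For every continuous quasi-nonexpansive family $T_1,\dots,T_m$ on a closed convex set $K\subset X$, and every $x^0\in K$, Algorithm 3.1 converges strongly to a point of $F$.*
- (c) *For every such family on $K=X$, and every $x^0\in X$, some span sequence starting at $x^0$ has a weak cluster point in $F$.*

*For $m=1$, statements* (b) *and* (c) *are each equivalent to*

- (a′) *$X$ is reflexive, and every closed convex subset of its unit sphere is compact.*

*Proof.* Assume (a), or assume (a′) and $m=1$. To obtain (b), it suffices to verify Condition 3.2. Let $D$ be nonempty, closed, convex and invariant, and fix $z\in F$. Let $N$ be the set of points of $D$ nearest to $z$.

The set $N$ is closed and convex. It is nonempty by reflexivity and invariant by (2.1). It either equals $\{z\}$ or lies on a sphere centered at $z$. Under (a), it is a single point, which then belongs to $F$. Under (a′), it is compact, and Lemma 2.2(1) gives a fixed point of $T_1$ in $N$.

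The implication (b)⇒(c) follows from Lemma 3.1.

It remains to disprove (c) when (a), respectively (a′), fails. In each case we find $\varphi\in X^*$ with $\|\varphi\|=1$ and bounded continuous self-mappings $h_1,\dots,h_m$ of the hyperplane $D=\{\varphi=1\}$. They will have no common fixed point and will satisfy $\|h_i(x)\|\le\|x\|$. Given these, put

$$T_ix=\begin{cases}\varphi(x)\,h_i\big(x/\varphi(x)\big),&\varphi(x)\ne0,\\ 0,&\varphi(x)=0.\end{cases}$$

Each $T_i$ is continuous on $X$, because $h_i$ is bounded and continuous. Moreover $F=\{0\}$ and $\|T_ix\|\le\|x\|$, so the family is quasi-nonexpansive. A span sequence starting in $D$ stays in $D$, which is weakly closed and does not contain $0$. Hence (c) fails.

Note that $\inf_{x\in D}\|x\|=1$. We construct $\varphi$ and the $h_i$ in three cases.

*Case 1: $X$ is not reflexive.* Take $\varphi$ from Lemma 2.1. Then $\|x\|>1$ on $D$. Choose $u_n\in D$ with $\|u_n\|<1+1/(n+1)$ for $n\ge1$. Define $\gamma:(1,\infty)\to D$ by $\gamma(1+1/n)=u_n$, affine between these points and constant on $[2,\infty)$. Then $\gamma$ is bounded and continuous, and $\|\gamma(s)\|<s$ for all $s>1$. Take $h_i(x)=\gamma(\|x\|)$ for every $i$.

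In the remaining cases we start from a nonempty convex subset $E$ of the unit sphere. Separating $E$ from the open unit ball gives $\varphi$ with $\|\varphi\|=1$ and $E\subset D$.

*Case 2: $m\ge2$ and $X$ is not strictly convex.* Let $E=[u,v]$ with $u\ne v$. Take the constant mappings $h_1=u$ and $h_2=\dots=h_m=v$.

*Case 3: $m=1$ and the unit sphere contains a noncompact closed convex set $E$.* By Lemma 2.2, there are a continuous retraction $R:D\to E$ and a continuous $\kappa:E\to E$ without fixed points. Take $h_1=\kappa\circ R$. □

In Case 2 the mappings $T_i$ are linear projections of norm one, so that obstruction already appears for nonexpansive families. For a single nonexpansive mapping, the fixed point property suffices.

**Corollary 3.1.** *Let $X$ have the fixed point property and let $T:K\to K$ be nonexpansive. Assume that $T$ has a fixed point, as it does when $K$ is bounded. Then Algorithm 3.1 converges strongly to a fixed point of $T$ from every starting point.*

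*Proof.* Let $D$ be nonempty, closed, convex and invariant. Its intersection with a sufficiently large closed ball centered at a fixed point is nonempty, bounded, closed, convex and invariant. This intersection contains a fixed point, so Theorem 3.1 applies. □

In uniformly convex spaces the enumeration of pairs is unnecessary. It is enough to remember one *anchor* $a_j$ for each level and to evaluate one mapping per step.

**Algorithm 3.2.** (Midpoint rule with moving anchors)

**Initialization:** Fix $\{r_j\}$ as before and a control sequence $\{i_k\}\subset\{1,\dots,m\}$. Take $x^0\in K$, and set $k=0$ and $a_j=x^0$ for all $j\ge1$.

**Iterative Step:** Compute $y^k=T_{i_k}x^k$. If $\|y^k-a_j\|\le r_j$ for all $j$, set $d_k=\infty$ and $x^{k+1}=x^k$. Otherwise, let $d_k$ be the least $j$ with $\|y^k-a_j\|>r_j$, and set

$$x^{k+1}=\tfrac12(a_{d_k}+y^k),\qquad a_j\leftarrow x^{k+1}\ \text{ for all }j\ge d_k.$$

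Increase $k$ by one and repeat.

Let $\delta(\varepsilon)=\inf\{1-\frac12\|u+v\|\mid\|u\|,\|v\|\le1,\ \|u-v\|\ge\varepsilon\}$ be the modulus of convexity of $X$.

**Theorem 3.3.** *Let $X$ be uniformly convex and let $T_1,\dots,T_m$ be a continuous quasi-nonexpansive family. Suppose that every index occurs infinitely often in $\{i_k\}$. Then Algorithm 3.2 converges strongly to a point of $F$.*

*Moreover, let $z\in F$ and $R=\|x^0-z\|$. Put $N_j=2R/(r_j\,\delta(r_j/R))$ if $r_j<2R$, and $N_j=0$ otherwise. Then at most*

$$M_j:=\prod_{l=1}^{j}(1+N_l)-1$$

*steps satisfy $\|y^k-x^k\|>2r_j$. The sequence $\{x^k\}$ splits into at most $M_j+1$ consecutive blocks of diameter at most $2r_j$.*

*Proof.* At the start of step $k$ we have $a_l=x^k$ for all large $l$, and

$$\|a_l-a_j\|\le r_j,\qquad\|a_l-z\|\le\|a_j-z\|\le R\qquad(l\ge j). \tag{3.4}$$

This holds initially. Suppose it holds before a step of finite depth $d$. For $j<d$, both $a_d$ and $y^k$ lie within $r_j$ of $a_j$, and so does their midpoint. Also $\|y^k-z\|\le\|x^k-z\|\le\|a_d-z\|$, which gives $\|x^{k+1}-z\|\le\|a_d-z\|$. Thus (3.4) is preserved.

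Consider a step of depth $j$, and put $s=\|a_j-z\|$. We have $\|y^k-z\|\le s\le R$ and $\|y^k-a_j\|>r_j$. Hence $r_j<2s\le2R$ and

$$\|x^{k+1}-z\|\le s\big(1-\delta(r_j/s)\big)\le s-\tfrac12r_j\,\delta(r_j/R).$$

Steps of greater depth leave $a_j$ unchanged. Therefore a stretch with no step of depth less than $j$ contains at most $N_j$ steps of depth $j$. By induction on $j$, starting from $M_0=0$, the number of steps of depth at most $j$ does not exceed $M_{j-1}+(M_{j-1}+1)N_j=M_j$.

These steps divide the sequence into blocks on which $a_j$ is constant. By (3.4), each block lies within $r_j$ of its anchor. At all other steps $y^k$ also lies within $r_j$ of $a_j$. This proves both bounds.

It follows that $\{x^k\}$ is Cauchy and $y^k-x^k\to0$. Passing to the limit along the steps with $i_k=i$ shows that the limit is fixed by $T_i$. □

**Remark 3.1.** (1) Corollary 3.1 covers reflexive spaces with normal structure [16], uniformly nonsquare spaces [9] and Lin's renorming of $\ell_1$ [18]. The preprint [21] states that every reflexive space has the fixed point property. Granting that theorem, the corollary holds in every reflexive space. Nothing else in this paper depends on [21].

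(2) In Algorithm 3.2, suppose that all residuals $\|y^k-x^k\|$ so far exceed $r_j$. By induction, $a_j=x^k$ and $d_k\le j$ at each of these steps. With $r_j=2^{-2^j}$, the method therefore stores $O(\log\log(1/\varepsilon))$ vectors until it first meets a residual of size at most $\varepsilon$.

(3) With the same radii, suppose that $\delta(\varepsilon)\ge c\varepsilon^q$ for some $c,q>0$, as in $L^p$ for $1<p<\infty$. Then $M_j\le B^jr_j^{-2(q+1)}$, where $B$ depends only on $c$, $q$ and $R$. The bounds of Theorem 3.3 are thus polynomial in the inverse accuracy.

## 4. Applications and an illustration

We first apply Theorem 3.1 to Polyak's step in Banach spaces. Let $X$ and $Y$ be reflexive and let $\Omega\ne\emptyset$. Problem (1.1) does not depend on the choice of equivalent norms, so we use those of Lemma 2.3. Keep $f$ from (1.2) and put

$$g(x)=J(x-P_Cx)+A^*J(Ax-P_QAx),$$

where $J$ denotes the duality mapping of the relevant space. By Lemma 2.3, $g$ is continuous and

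$$\langle g(x),x-z\rangle\ge2f(x)\qquad(z\in\Omega). \tag{4.1}$$

We define $S:X^*\to X^*$ as follows. Let $x=J^{-1}\xi$. If $x\in\Omega$, put $S\xi=\xi$. Otherwise $g(x)\ne0$ by (4.1), and we put $S\xi=\xi-\lambda g(x)$, where $\lambda>0$ solves

$$\psi(\lambda):=\big\langle g(x),\,x-J^{-1}(\xi-\lambda g(x))\big\rangle=2f(x). \tag{4.2}$$

The function $\psi$ is the derivative of $\frac12\|\xi-\lambda g(x)\|^2+\lambda\langle g(x),x\rangle$, which is strictly convex and grows quadratically in $\lambda$. So $\psi$ increases continuously and strictly from $0$ to $\infty$, and (4.2) has exactly one root.

In Hilbert space the root is $2f(x)/\|\nabla f(x)\|^2$, the step of (1.3) with $\rho_k=2$. In general it defines a Bregman projection onto a half-space; see [24] for dual steps applied to the SCFP.

**Theorem 4.1.** *In this setting, apply Algorithm 3.1 to $S$ on $X^*$, and let $\{\xi^k\}$ be its iterates. Then $J^{-1}\xi^k$ converges strongly to a solution of (1.1). The method does not use $\|A\|$.*

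*Proof.* The fixed point set of $S$ is $J\Omega$. For $z\in\Omega$, put

$$V_z(\xi)=\tfrac12\|\xi\|^2-\langle\xi,z\rangle+\tfrac12\|z\|^2.$$

This function is continuous, strictly convex and coercive, and $V_z(Jz)=0$. The derivative of $t\mapsto V_z(\xi-tg(x))$ is $\psi(t)-\langle g(x),x-z\rangle$. By (4.1) and (4.2), it is nonpositive on $[0,\lambda]$. Hence $V_z(S\xi)\le V_z(\xi)$.

Suppose that $V_z(\xi_n)\to0$. Since $V_z(\xi)\ge\frac12(\|\xi\|-\|z\|)^2$, we get $\|\xi_n\|\to\|z\|$, and then $\langle\xi_n,z\rangle\to\|z\|^2$. It follows that $\|\xi_n+Jz\|\to2\|Jz\|$, and so $\xi_n\to Jz$.

Thus the sets $\{V_z\le\varepsilon\}$ are convex invariant neighborhoods of $Jz$ whose diameters tend to zero. In particular, $S$ is continuous at $Jz$. Outside $J\Omega$, the root of (4.2) depends continuously on $\xi$, by joint continuity and strict monotonicity. Condition 3.1 follows.

Finally, $V_z$ has a unique minimizer on each nonempty closed convex invariant set, and $S$ must fix that minimizer. This is Condition 3.2. Theorem 3.1 and the continuity of $J^{-1}$ complete the proof. □

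For convex constraints, strong convergence in reflexive spaces can also be obtained by outer approximation [3]. Theorem 4.1 obtains it from Polyak steps and midpoints alone.

In Hilbert space, the anchors also recover the minimum-norm conclusion of [11], for any order of the constraints. We combine them with Haugazeau's projection onto two half-spaces; see [2]. Keeping a few old approximations as certificates is related to the streaming method of [1].

Write $L(a)=\{z\mid\langle z-a,a\rangle\ge0\}$. Start Algorithm 3.2 at $x^0=0$ and make two changes:

- $y^k$ is the minimum-norm point of $L(x^k)\cap\{z\mid\|T_{i_k}x^k-z\|\le\|x^k-z\|\}$;
- if $d_k<\infty$, then $x^{k+1}$ is the minimum-norm point of $L(a_{d_k})\cap L(y^k)$.

**Theorem 4.2.** *Let $T_1,\dots,T_m$ be a continuous quasi-nonexpansive family defined on a whole Hilbert space. If every index occurs infinitely often in $\{i_k\}$, then the modified algorithm converges strongly to the minimum-norm point $z^*$ of $F$.*

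*Proof.* The set $F$ is the intersection of the sets $\{z\mid\|T_ix-z\|\le\|x-z\|\}$ over all $x$ and $i$, so it is closed and convex. If $b$ is the minimum-norm point of a closed convex set containing $F$, then $F\subset L(b)$ and $\|b\|\le\|z^*\|$. By induction, all generated points are well defined and have these two properties.

For $b\in L(a)$ we have

$$\|b\|^2\ge\|a\|^2+\|b-a\|^2. \tag{4.3}$$

Hence $\|x^k\|\le\|y^k\|\le\|x^{k+1}\|$ and $y^k-x^k\to0$. The definition of $y^k$ gives $\|T_{i_k}x^k-x^k\|\le2\|y^k-x^k\|\to0$.

Anchors are earlier iterates, so $\|a_j\|\le\|y^k\|$, and $\|a_j\|$ never decreases. At a step of depth $j$, the point $x^{k+1}$ is at distance at least $r_j/2$ from $a_j$ or from $y^k$. By (4.3), $\|a_j\|^2$ then increases by at least $r_j^2/4$. Each finite depth therefore occurs finitely often.

For each $j$, the points $y^k$ thus eventually lie in a fixed ball of radius $r_j$. So $\{y^k\}$ and $\{x^k\}$ have a common strong limit. It belongs to $F$ by continuity, and its norm is at most $\|z^*\|$. Hence it equals $z^*$. □

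Taking one operator (1.4) for each constraint pair $x\in C_i$, $A_ix\in Q_i$ gives the minimum-norm solution of any consistent SCFP with finitely many sets in Hilbert spaces. No operator norm is used, and the gaps between visits to a constraint may be unbounded.

Finally, the negative part of Theorem 3.2 concerns span sequences. The following example shows that, without strict convexity, even unrestricted methods can fail in a space isomorphic to Hilbert space.

Let $X=\ell_2\times\mathbb R$ with the norm $\max\{\|u\|,|t|\}$. For a 1-Lipschitz function $h:\ell_2\to\mathbb R$, the mappings

$$T_1(u,t)=(u,0),\qquad T_2(u,t)=(u,h(u))$$

are nonexpansive, and $F=h^{-1}(0)\times\{0\}$. A *deterministic method* chooses in round $k$ an evaluation point and an output $(u^k,\tau^k)$, both arbitrary functions of the earlier answers. Repeating outputs covers methods with finitely many evaluations per iteration.

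**Proposition 4.1.** *For every deterministic method there is a 1-Lipschitz $h$ with $F\ne\emptyset$ such that the outputs do not converge weakly to a point of $F$.*

*Proof.* Fix a unit vector $e\in\ell_2$. Define positive numbers $b_l$ by $b_1^2=1/2$ and $b_{l+1}^2=b_l^2+4^{-l}$, so that $b_l<1$. For each sign $\sigma=\pm1$, we successively create functions

$$c_l^\sigma(u)=4^{-l}+b_l\|u-p_l^\sigma\|,$$

beginning with $p_1^\sigma=\sigma e$. In round $k$, we answer as if $h$ were the minimum of the functions created so far.

We then choose $\sigma=1$ if $\langle u^k,e\rangle\le0$, and $\sigma=-1$ otherwise. If $c_l^\sigma$ is the latest function of that sign, we create $c_{l+1}^\sigma$ with

$$p_{l+1}^\sigma=p_l^\sigma+2^{-l}v.$$

Here $v$ is a unit vector orthogonal to $e$ and to $w-p_l^\sigma$ for the first component $w$ of every evaluation point used so far. For each such $w$, the Cauchy–Schwarz inequality gives

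$$c_{l+1}^\sigma(w)\ge\sqrt{b_l^2+4^{-l}}\,\sqrt{\|w-p_l^\sigma\|^2+4^{-l}}\ge c_l^\sigma(w).$$

Let $h$ be the infimum of all the functions ever created. It is 1-Lipschitz, and by the last inequality it agrees with all our answers.

Its zeros are exactly the limits $p^\sigma=\lim_lp_l^\sigma$ for the signs chosen infinitely often. At least one sign is chosen infinitely often, so $F\ne\emptyset$. Suppose that $u^k$ converges weakly to such a zero $p^\sigma$. Since $\langle p^\sigma,e\rangle=\sigma$, we have $\sigma\langle u^k,e\rangle>0$ for all large $k$. Then $\sigma$ is chosen only finitely often, a contradiction. □

## References

[1] P. K. Agarwal, R. Sharathkumar, Streaming algorithms for extent problems in high dimensions, Algorithmica 72 (2015), 83-98.

[2] H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001), 248-264.

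[3] H. H. Bauschke, P. L. Combettes, Construction of best Bregman approximations in reflexive Banach spaces, Proc. Amer. Math. Soc. 131 (2003), 3757-3766.

[4] H. H. Bauschke, T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, J. Fixed Point Theory Appl. 29 (2027), Article 1; arXiv:2605.25491.

[5] R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251-262.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[7] I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.

[8] J. Dugundji, An extension of Tietze's theorem, Pacific J. Math. 1 (1951), 353-367.

[9] J. García-Falset, E. Llorens-Fuster, E. M. Mazcuñán-Navarro, Uniformly nonsquare Banach spaces have the fixed point property for nonexpansive mappings, J. Funct. Anal. 233 (2006), 494-514.

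[10] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81-86.

[11] A. Gibali, N. H. Ha, N. T. Thuong, T. H. Trang, N. T. Vinh, Polyak's gradient method for solving the split convex feasibility problem and its applications, J. Appl. Numer. Optim. 1 (2019), 145-156.

[12] E. M. Gold, Language identification in the limit, Inform. Control 10 (1967), 447-474.

[13] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[14] S. He, H.-K. Xu, Q.-L. Dong, N. Mei, Convergence analysis of the Halpern iteration with adaptive anchoring parameters, arXiv:2505.10807.

[15] R. C. James, Characterizations of reflexivity, Studia Math. 23 (1964), 205-216.

[16] W. A. Kirk, A fixed point theorem for mappings which do not increase distances, Amer. Math. Monthly 72 (1965), 1004-1006.

[17] V. L. Klee, Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955), 30-45.

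[18] P.-K. Lin, There is an equivalent norm on $\ell_1$ that has the fixed point property, Nonlinear Anal. 68 (2008), 2303-2308.

[19] W. R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953), 506-510.

[20] S. Matsushita, W. Takahashi, Approximating fixed points of nonexpansive mappings in a Banach space by metric projections, Appl. Math. Comput. 196 (2008), 422-425.

[21] OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint (2026), github.com/openai/math.

[22] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67 (1979), 274-276.

[23] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287-292.

[24] F. Schöpfer, T. Schuster, A. K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Probl. 24 (2008), Article ID 055008.

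[25] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997), 3641-3645.

[26] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276-286.
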